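\documentclass{article}
\usepackage{times,url,amsmath,amssymb}

\def\x{\mathbf{x}}
\def\obs{\mathbf{r}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{claim}[1][Claim]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\Box$\end{trivlist}}

\title{A Short Derivation of the Discriminative Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Saloj\"arvi, Puolam\"aki,
  Savia and Kaski that six axioms force the posterior to be the prior
  times the conditional likelihood, and that this
  \emph{discriminative posterior} is consistent for predicting a class
  from covariates. One axiom prescribes Bayes' rule for data with a
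  common covariate. A single observation is such a data set, so this
  axiom determines each update, and induction gives the formula. The
  axiom on utility, which carries much of the original proof, is not
  needed, and neither is a discretization of the observations.
  Consistency follows from Jensen's inequality and the law of large
  numbers. Two toy examples show why the conventions of the original
  proof have to be made part of the statement.
\end{abstract}

\section{Introduction}

The purpose of this paper is to justify the discriminative posterior by
as short an argument as possible. The task is to predict a class $c$
from a vector $\x$, using a family of joint densities
$p(c,\x\mid\theta)$ that need not contain the truth. The discriminative
posterior weights each $\theta$ by its conditional likelihood, and
ignores how well it explains $\x$.

Saloj\"arvi et al.\ \cite[Theorem 3.1]{SPSK} derived this posterior
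from six axioms in the style of Cox \cite{Cox}. Their proof has four
stages. A calculation with second derivatives shows that the update is
a multiplication on a suitable scale. The axiom on utility then shows
that the multiplier is a monotone function of $p(c\mid\x,\theta)$. A
second functional equation, solved for finite observation spaces, shows
that this function is a power. Finally the sixth axiom, applied to one
observation, sets the exponent to one.

Our observation is that the last stage can do the work of the middle
two. Applied to one observation, the sixth axiom identifies the whole
multiplier, whether or not it is known to be a power. The first stage
reduces to a quotient of two first-order identities. If the axioms are
required for every prior, that stage disappears as well.

The closest later work is that of Bissiri, Holmes and Walker
\cite{BHW}, who derive exponential weighting by a general loss from
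coherence requirements; see \cite{MT,HC} for recent developments. These
results start from other axioms, in which losses are assumed to add,
and they leave a learning rate to be chosen. They share with our
argument the familiar idea of reusing a posterior as a prior.

The consistency assertion has no separate proof in \cite{SPSK}, so we
supply one. Posterior convergence in incorrect families goes back to
Berk \cite{Berk}; see also \cite{Shalizi}. We claim no novelty for the
tools used in this part. The lower bound on the normalizing constant
and the telescoping of predictions are those of Barron \cite{Barron}
(compare \cite[Theorem 3]{GL}), and the bound on the posterior mean
loss is the simplest case of the variational inequality used, for
example, by Zhang \cite{Zhang}. All are proved below.

Section 2 fixes the notation. Section 3 states the theorem and deduces
it from three propositions, each proved in a few lines in the appendix.
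Section 4 contains the two examples, on which the proof does not
depend.

\section{Aims and Definitions}

We establish two claims, both made precise in
Section~\ref{sec:axioms}.
\begin{claim}[Known \cite{SPSK}]
  The six axioms lead to the discriminative posterior, and its
  predictions are consistent for the conditional likelihood.
\end{claim}
\begin{claim}[New]
  The derivation needs the sixth axiom only for single observations,
  and does not need the fifth at all.
\end{claim}

\subsection{Setup}

An observation is a pair $\obs=(c,\x)$ in a measurable space $R$, with
finitely many classes $c$. The model family is $\overline\Theta$, with
reference measure $d\theta$, and $p(c\mid\x,\theta)$ is jointly
measurable. The posterior density after data $D$ is
$p_d(\theta\mid D)$, and the prior is
$p(\theta)=p_d(\theta\mid\emptyset)$. We write $D\cup\obs$ for $D$
followed by $\obs$. The sign $\propto$ means equality up to a positive
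factor that does not depend on $\theta$.

In statements about consistency, $D_n=(\obs_1,\dots,\obs_n)$ is an
i.i.d.\ sample from a true model $\tilde\theta$, possibly outside
$\overline\Theta$, and $E$ is expectation under that model. The prior
measure, the posterior measure and the predictive distribution are
\[
\pi(d\theta)=p(\theta)\,d\theta,\quad
\pi_n(d\theta)=p_d(\theta\mid D_n)\,d\theta,\quad
q_n(c\mid\x)=\int p(c\mid\x,\theta)\,d\pi_n .
\]

\subsection{Utility Function and Consistency}

The utility is the conditional log-likelihood. We work with its
negative, a loss with values in $[0,\infty]$:
\[
\ell(\obs,\theta)=-\log p(c\mid\x,\theta),\quad
L(\theta)=E\,\ell(\obs,\theta),\quad
L_n(\theta)=\frac1n\sum_{i=1}^n\ell(\obs_i,\theta).
\]
Likewise $L(q)=E[-\log q(c\mid\x)]$ is the loss of a conditional
distribution $q$ on a new observation. The conditional
Kullback--Leibler divergence $K_{COND}(\tilde\theta,\theta)$ of
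\cite{SPSK} is $L(\theta)$ minus a constant, the true conditional
entropy.

The best loss available under the prior is
\[
L^*=\inf\{t:\pi(L\le t)>0\},
\]
which we assume finite. It equals $\inf_\theta L(\theta)$ as soon as
the prior does not exclude the good models, for instance if $L$ is
continuous and the prior has full support. As in \cite{SPSK},
consistency means reaching the best utility on large data sets. For
predictions this means a limiting loss of \emph{at most} $L^*$, since a
mixture may outperform every member of an incorrect family.

The appendix of \cite{SPSK} takes $R$ to be finite. We need only one
consequence of this, and only in part (c) of the theorem: almost surely
there are $\varepsilon_n\ge0$ tending to zero such that, for all large
$n$,
\begin{equation}
L(\theta)\le(1+\varepsilon_n)L_n(\theta)+\varepsilon_n
\quad\text{for all }\theta\in\overline\Theta .
\label{eq:U}
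\end{equation}
Indeed, let $P$ and $P_n$ be the true and empirical frequencies on a
finite $R$, and let $1+\varepsilon_n$ be the maximum of
$P(\obs)/P_n(\obs)$ over those $\obs$ with $P(\obs)>0$. Then
$\varepsilon_n\to0$ by the strong law of large numbers, and
$L\le(1+\varepsilon_n)L_n$ because $\ell\ge0$. For infinite $R$,
condition (\ref{eq:U}) holds in particular if $L_n\to L$ uniformly,
almost surely.

\section{Derivation from the Axioms}
\label{sec:axioms}

\begin{theorem}[Discriminative posterior]
\label{th:main}
Assume axioms 1--6 below, in either of the readings (S) and (P).
\begin{itemize}
\item[(a)] For every data set $D$ for which the right side has a
  positive integral,
\begin{equation}
p_d(\theta\mid D)\propto p(\theta)\prod_{(c,\x)\in D}p(c\mid\x,\theta).
\label{eq:product}
\end{equation}
\item[(b)] The predictions are consistent on average: almost surely,
\[
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n-\log q_{i-1}(c_i\mid\x_i)\le L^*.
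\]
\item[(c)] If $R$ is finite, or more generally if (\ref{eq:U}) holds,
  the predictions and the posterior are consistent without averaging:
  almost surely,
\[
\limsup_{n\to\infty}L(q_n)\le\lim_{n\to\infty}\int L\,d\pi_n=L^*.
\]
\end{itemize}
\end{theorem}

The axioms, numbered as in \cite{SPSK}, are the following.
\begin{enumerate}
\item Each $p_d(\cdot\mid D)$ is a probability density on
  $\overline\Theta$.
\item A model $\theta$ scores an observation $\obs$ by a real number
  $h(\obs,\theta)$.
\item There is a twice differentiable function $F$ such that
\[
p_d(\theta\mid D\cup\obs)\propto F\bigl(h(\obs,\theta),p_d(\theta\mid D)\bigr).
\]
\item Updates commute: $F(y,F(y',z))=F(y',F(y,z))$.
\item On very large samples from any true model, the posterior ranks
  the models in the order opposite to $K_{COND}$, ties included.
\item If all observations in $D$ have the same covariate $\x$, then
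  $p_d(\cdot\mid D)$ is the ordinary Bayesian posterior for the
  likelihood $p(c\mid\x,\theta)$.
\end{enumerate}
The third axiom is written with an equality in \cite{SPSK} and then
used up to normalization. Our version covers both.

The axioms do not say over which priors they range. We treat two
readings, of which the first is that of the original proof.
\begin{itemize}
\item[(S)] \emph{Scale convention.} One prior is given. Beliefs are
  expressed on a scale on which $F(y,z)=g(y)z$ for some function $g$.
  This is the convention of \cite{SPSK} that the function $f$ in
  Proposition~\ref{pr:scale} below is the identity.
\item[(P)] \emph{Arbitrary prior.} No convention is imposed, and the
  axioms hold with the same $F$ and $h$ whichever prior is chosen.
\end{itemize}
With neither (S) nor (P), part (a) is false
(Section~\ref{sec:ex1}). With no condition on $R$ or the family, part
(c) is false (Section~\ref{sec:ex2}).

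\begin{proof}
We use three propositions, proved in the Appendix. The first supplies
the scale to which (S) refers, and is not needed under (P). Its
hypotheses are those of the calculation in \cite{SPSK}, which varies
$y,y',z$ freely and divides by both partial derivatives of $F$.

\begin{proposition}[A multiplicative scale exists]
\label{pr:scale}
Let $I,J$ be nondegenerate intervals, and let $F:I\times J\to J$ be
continuously differentiable with nonvanishing partial derivatives. If
the identity of axiom 4 holds for all $y,y'\in I$ and $z\in J$, then
\[
f(F(y,z))=g(y)f(z)
\]
for some positive functions $f$ and $g$, with $f$ strictly increasing.
\end{proposition}

The second is the main step. It comes from applying axiom 6 to a data
set of size one.

\begin{proposition}[Every update is a Bayes update]
\label{pr:step}
Under (S) or (P), axioms 1--3 and 6 imply that, for all $D$ and
$\obs=(c,\x)$,
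\[
p_d(\theta\mid D\cup\obs)\propto p(c\mid\x,\theta)\,p_d(\theta\mid D),
\]
provided that the right side has a positive integral.
\end{proposition}

Part (a) follows by induction on the size of $D$. The proviso is met at
each step, because dropping factors $p(c\mid\x,\theta)\le1$ can only
increase the integral of the right side of (\ref{eq:product}).

For the sample $D_n$ that integral is $Z_n=\int e^{-nL_n}\,d\pi$, and
$Z_0=1$. Jensen's inequality bounds it from both sides.

\begin{proposition}[The normalizing constant controls the loss]
\label{pr:Z}
Almost surely, $Z_n>0$ for all $n$, and the measures
$d\pi_n=e^{-nL_n}d\pi/Z_n$ satisfy
\[
\int L_n\,d\pi_n\;\le\;-\frac1n\log Z_n\;\le\;L^*+o(1).
\]
\end{proposition}

By (a) we have $q_{i-1}(c_i\mid\x_i)=Z_i/Z_{i-1}$. The average in (b)
therefore telescopes to $-\frac1n\log Z_n$, which proves (b).

For (c), use in turn the convexity of $-\log$, condition (\ref{eq:U})
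and Proposition~\ref{pr:Z}:
\[
L(q_n)\le\int L\,d\pi_n
\le(1+\varepsilon_n)\int L_n\,d\pi_n+\varepsilon_n
\le L^*+o(1).
\]
Finally $\int L\,d\pi_n\ge L^*$, since $L\ge L^*$ almost everywhere
under $\pi$, and hence under $\pi_n$.
\end{proof}

Conversely, rule (\ref{eq:product}) satisfies axioms 1--4 and 6 in both
readings, with $F(y,z)=yz$ and $h(\obs,\theta)=p(c\mid\x,\theta)$. It
also satisfies axiom 5 in the form used in the appendix of \cite{SPSK},
which compares the growth rates $E\log h(\obs,\theta)$, since these
equal $-L(\theta)$.

\section{Toy Examples}

In both examples we specify only conditional models. Multiplying them
by a fixed distribution of $\x$ gives joint models.

\subsection{One prior and no scale convention}
\label{sec:ex1}

Here we distort Bayes' rule by a change of scale, as in the divisible
updating rules of Cripps \cite{Cripps}, choosing a distortion that
axiom 6 cannot detect.

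Let $\theta,c\in\{-1,1\}$ and $x\in\{2,3\}$. Take the uniform prior and
$p(c\mid x,\theta)=\sigma(\theta cx)$, where $\sigma(t)=1/(1+e^{-t})$.
With $s=\sum_{(c,x)\in D}cx$, formula (\ref{eq:product}) gives
$\sigma(\theta s)$. The function
\[
\psi(t)=t+\tfrac1{10}\sin(\pi t/2)\sin^2(\pi t/3)
\]
(with $\pi=3.14\ldots$) is smooth and odd, has a positive derivative,
and fixes all multiples of 2 and of 3. Put $G=\sigma\circ\psi$ and
$p_d(\theta\mid D)=G(\theta s)$.

Axiom 1 holds because $G(t)+G(-t)=1$. Axioms 2--4 hold, with equality
in axiom 3, for $h=\theta cx$ and $F(y,z)=G(y+G^{-1}(z))$. The log-odds
$\psi(s)$ have the sign of $s$ and are within $1/10$ of it, so axiom 5
holds just as it does for (\ref{eq:product}). Axiom 6 holds because $s$
is a multiple of $x$ when all covariates equal $x$. Yet for
$D=\{(1,2),(1,3)\}$ we have $s=5$ and $\psi(5)\ne5$, so
(\ref{eq:product}) fails.

\subsection{An infinite observation space}
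\label{sec:ex2}

This example follows the design of Gr\"unwald and Langford \cite{GL}:
one good model competes with many bad ones, each reading its own bit of
$\x$.

Let $m_k=(k+1)!$, and let $\x=(x_1,x_2,\dots)$ have independent bits
with $P(x_k=0)=1/m_k$. There are two classes, and the true class is
always 1. Model 0 has $p(1\mid\x,0)=1/2$ and unnormalized prior weight
1. Model $k\ge1$ has $p(1\mid\x,k)=x_k$ and weight $2^{-m_k}$. Thus
$L(k)=\infty$ for $k\ge1$, and $L^*=\log2$. We update by
(\ref{eq:product}).

Consider the sample sizes $n=4m_k$. The events that model $k$ still has
likelihood one at time $4m_k$ are independent, with probabilities
tending to $e^{-4}$. The probability that one of the models
$1,\dots,k-1$ has nonzero likelihood at that time is at most
$ke^{-4(k+1)}$, which is summable. By the two Borel--Cantelli lemmas,
almost surely there are infinitely many $k\ge3$ for which model $k$
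survives and models $1,\dots,k-1$ do not.

For such $k$, model $k$ has weight $2^{-m_k}$, and the others have
total weight at most
$2^{-4m_k}+\sum_{j>k}2^{-m_j}\le2^{-3m_k}$. Hence
$q_n(1\mid\x)\le2^{-2m_k}$ whenever $x_k=0$, an event of probability
$1/m_k$. So $L(q_n)\ge2\log2=2L^*$ for infinitely many $n$.

\section{Discussion}

Once the update is multiplicative, or is the same for every prior,
agreement with Bayes' rule on one observation determines the posterior
on all data sets. Agreement with the conditional utility is then a
consequence. The choice between conditional and joint modeling, which
\cite{SPSK} attributes to the fifth axiom, is thus already made by the
sixth.

The longer route of \cite{SPSK} also addresses what remains possible
without the sixth axiom, namely powers of the conditional likelihood.
That question is not part of the theorem, and our proof bypasses it.

The passage from finite to infinite observation spaces is made in
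\cite{SPSK} by an informal discretization. Parts (a) and (b) of
Theorem~\ref{th:main} need no such passage. For part (c) it is not
valid in general, and some condition such as (\ref{eq:U}) has to take
its place.

\appendix
\section{Proofs}

\subsection{Commuting Updates Have a Multiplicative Scale}

The identity in axiom 4 is known as the permutability equation. The
form of its solutions is classical, as is the method of reducing such
equations to differential ones; see \cite{Aczel,Falmagne}.

\begin{proof}[Proof of Proposition~\ref{pr:scale}]
Write $F_1,F_2$ for the partial derivatives, and fix $a\in I$.
Differentiate axiom 4 once in $z$ and, separately, once in $y'$, and
set $y'=a$. With $u=F(y,z)$ and $v=F(a,z)$,
\[
F_2(y,v)F_2(a,z)=F_2(a,u)F_2(y,z),\qquad
F_2(y,v)F_1(a,z)=F_1(a,u).
\]
The quotient of these identities is $w(z)=w(u)F_2(y,z)$, where
$w=F_2(a,\cdot)/F_1(a,\cdot)$ is continuous and never zero. Let
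$\varphi$ be an antiderivative of $|w|$. Then
$\varphi(F(y,z))-\varphi(z)$ has zero derivative in $z$, so it is a
function of $y$ alone. Call it $\log g(y)$, and take $f=e^\varphi$.
\end{proof}

\subsection{One Observation Determines Every Update}

\begin{proof}[Proof of Proposition~\ref{pr:step}]
The data set $\{\obs\}$ has only one covariate. Computing its posterior
by axiom 3 and by axiom 6 gives
\begin{equation}
F\bigl(h(\obs,\theta),p(\theta)\bigr)\propto p(c\mid\x,\theta)\,p(\theta),
\label{eq:one}
\end{equation}
whenever the right side has a positive integral. By axiom 3, the
proposition is this relation with $p_d(\theta\mid D)$ in place of
$p(\theta)$.

Under (P), simply choose $p_d(\cdot\mid D)$ as the prior in
(\ref{eq:one}).

Under (S) we have $F(y,z)=g(y)z$. Hence $p_d(\theta\mid D)$ vanishes
wherever $p(\theta)$ does, and the proviso of the proposition implies
that of (\ref{eq:one}). Both sides of (\ref{eq:one}) are linear in
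$p(\theta)$, so it suffices to multiply them by
$p_d(\theta\mid D)/p(\theta)$, read as zero where $p(\theta)=0$.
\end{proof}

\subsection{Jensen's Inequality Bounds the Normalizing Constant}

\begin{proof}[Proof of Proposition~\ref{pr:Z}]
Fix $t>L^*$. The set $B=\{L\le t\}$ has positive prior mass; let $\nu$
be the prior conditioned on $B$. By Jensen's inequality,
\[
Z_n\ge\pi(B)\int e^{-nL_n}\,d\nu
\ge\pi(B)\exp\Bigl(-\sum_{i=1}^n\int\ell(\obs_i,\theta)\,d\nu\Bigr).
\]
The summands are i.i.d.\ and nonnegative, and by Tonelli's theorem
their mean is $\int L\,d\nu\le t$. So almost surely every $Z_n$ is
positive, and the strong law of large numbers gives
$\limsup_n(-\frac1n\log Z_n)\le t$. Letting $t$ decrease to $L^*$ along
a sequence proves the second inequality of the proposition.

The measure $\pi_n$ is carried by $\{L_n<\infty\}$. Jensen's inequality
under $\pi_n$ gives
\[
\exp\Bigl(n\int L_n\,d\pi_n\Bigr)\le\int e^{nL_n}\,d\pi_n
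=\frac{\pi(L_n<\infty)}{Z_n}\le\frac1{Z_n},
\]
which is the first.
\end{proof}

\end{document}
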